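# The Minimal Dither Rate for Safe Extremum Seeking with Logarithmic Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extremum seeking with a logarithmic barrier is known to be safe once the dither is small and fast enough. This paper determines how fast. Let $\mu$ be a small barrier weight, $a$ the dither amplitude, $\omega$ the dither rate, and $k$ the gain. For a regular boundary, $a\le c\mu$ and $\omega\ge k/(ca\mu)$ give a safety margin proportional to $\mu$ for as long as the solution exists. For every admissible sinusoidal dither, a quadratic cost and a spherical obstacle show that this rate is optimal up to a constant when $a\le\mu^2$: at a smaller multiple of it, an open set of solutions reaches the obstacle in finite time. For suitable dithers in each dimension $n\ge2$, the rate is optimal for all $a\le c\mu$. We also find the exact asymptotic threshold for a flat wall, assuming equal relative amplitudes, a positive cost that is an increasing function of the distance to the wall, and one closest approach per period. In one dimension, it passes from order $k/(a\mu)$ to order $k/a^{3/2}$ at $a\approx\mu^2$.

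## I. Introduction

Extremum Seeking Control (ESC) minimizes an unknown cost by perturbing its input and demodulating the measured response [2]. When the input must also satisfy an unknown constraint, one can add a Logarithmic Barrier Function (LBF) to the cost. Barrier designs include the estimation-based scheme of [3], the Lie bracket scheme of [4], and the sampled-data scheme of [5]. Safety filters [6] are an alternative. In discrete time, LBFs combined with adaptive step sizes keep black-box optimization feasible [7].

Wang, McNamee, and Nili Ahmadabadi [1] showed that the classical ESC loop, with an LBF and no other modification, is practically safe. For each $\mu$ there is an $a^*(\mu)$, and for each smaller amplitude there is an $\omega^*(\mu,a)$ above which the constraint is never violated. Their averaging proof does not estimate $\omega^*$. Its size matters, because accuracy requires a small $\mu$ and actuators have limited bandwidth. Explicit sufficient rates for unconstrained ESC are available from higher-order averaging [8] and the time-delay approach [9]. We know of no earlier necessary rate for the safety of the loop in [1].

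This paper gives matching upper and lower bounds. The relevant parameter is the size $\epsilon=k/(a\omega)$ of the ripple in the parameter estimate. First-order averaging compares a drift of order $\epsilon a$ per period with an error of order $\epsilon^2$, and so asks for $\omega\gg k/a^2$. We show that $\omega\gg k/(a\mu)$ is enough. We then show that, when the ripple is much larger than $\mu$, the barrier can fail to stop the drift even though it is infinite on the boundary. For a flat wall we compute the constant. It depends on the value of the cost at the wall, which does not enter the average system.

The proofs compare each solution with its time reversal. That an odd periodic vector field has only even solutions is a classical fact about reversible systems [10]. The use of an impermeable band near the boundary comes from [1]. The new ingredient is an estimate of the barrier's effect that holds for every noncolliding solution, however close it comes to the singularity.

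## II. Problem Statement

Let $\mathcal S=\{\theta\in\mathbb R^n: h(\theta)>0\}$ and $\hat J=J-\mu\log h$. The controller of [1] is

$$
\dot{\hat\theta}=-\frac ka\,\hat J(\theta)\,u(\omega t),\qquad \theta=\hat\theta+as(\omega t),
$$

where

$$
s_i(\tau)=r_i\sin(\omega_i'\tau),\qquad u_i(\tau)=\frac2{r_i}\sin(\omega_i'\tau),\qquad r_i>0.
$$

The relative rates are distinct positive rationals. After rescaling $\omega$, we take them to be integers with greatest common divisor one. With $z=\hat\theta$ and primes for derivatives in $\tau=\omega t$, the system is

$$
z'=-\epsilon\,\hat J(\theta)\,u(\tau),\qquad \theta=z+as(\tau),\qquad \epsilon=\frac{k}{a\omega}. \tag{1}
$$

A solution *collides* if $\liminf h(\theta)=0$ as a finite time is approached. Fix a nonempty compact set $\Theta_0\subset\mathcal S$. Let $\omega^*(\mu,a)$ be the supremum of the rates at which some solution with $\hat\theta(t_0)\in\Theta_0$ collides. Any threshold that makes [1, Th. 1] true is at least this large.

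**Assumption 1 (Regular Boundary).** The functions $J$ and $h$ are $\mathcal C^2$. On some collar $\{0\le h\le c_0\}$, they are bounded together with their first two derivatives, and $\|\nabla h\|$ is bounded away from zero.

The assumptions of [1] imply Assumption 1.

**Theorem 1 (Sufficient Rate).** *Under Assumption 1, there is a $c>0$, depending only on $J$, $h$, $\Theta_0$, and the dither, with the following property. If*

$$
\mu\le c,\qquad a\le c\mu,\qquad \omega\ge \frac{k}{c\,a\mu},
$$

*then every solution with $\hat\theta(t_0)\in\Theta_0$ satisfies $h(\theta)\ge c\mu$ on its interval of existence. If $\mathcal S$ is bounded, this interval is $[t_0,\infty)$.*

The proof is in Section III. For the converse, we need a boundary point toward which the cost pulls the seeker. For $p\in\partial\mathcal S$, the normal component of the ripple has the shape

$$
F(\tau)=-\int_0^\tau\nabla h(p)\cdot u=-\sum_i\frac{2\,\partial_ih(p)}{r_i\omega_i'}\,(1-\cos\omega_i'\tau). \tag{2}
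$$

**Assumption 2 (Exposed Point).** There is a $p\in\partial\mathcal S$ with $J(p)>0$ and $\nabla J(p)\cdot\nabla h(p)>0$, such that $F>0$ on $(0,2\pi)$ and $F''(0)>0$.

The conditions on $F$ hold for every dither if all components of $\nabla h(p)$ are negative.

**Theorem 2 (Collision).** *Under Assumptions 1 and 2, there are $\Lambda>1$ and a neighborhood $\mathcal U$ of $p$ with the following property. Suppose that $\Lambda\max\{\mu,a\}\le\epsilon\le1/\Lambda$, and that*

$$
\text{(i)}\ \ \epsilon\ge\Lambda\sqrt a\qquad\text{or}\qquad\text{(ii)}\ \ \nabla h(p)\cdot s'(0)>0 .
$$

*Then every solution with $\hat\theta(0)\in\mathcal U\cap\mathcal S$ collides by time $\Lambda/k$.*

The proof is in Section IV. Taking $\epsilon=\Lambda\mu$ and using Theorem 1 gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $\Theta_0$ meets $\mathcal U$. For all small $\mu$ and all $a\le\mu^2$,*

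$$
\frac{k}{\Lambda a\mu}\le\omega^*(\mu,a)\le\frac{k}{c\,a\mu}.
$$

*If (ii) holds, the same bounds hold for all $a\le c\mu$.*

The next result shows that condition (i) cannot simply be dropped, and it identifies the constant in a model geometry.

**Assumption 3 (Flat Wall).** All $r_i$ equal one, $h$ is affine and nonconstant, and $J=V(h)$. Here $V\in\mathcal C^2$, $J_0:=V(0)>0$, and $V'>0$ on $[0,\infty)$. The function $F$ in (2) is positive on $(0,2\pi)$.

Put $\lambda=V'(0)$. Define $b>0$ and the integer $q\ge1$ by $F(\tau)\sim b\tau^{2q}$ as $\tau\to0$, and let

$$
I_1=\int_0^{2\pi}(F')^2,\qquad I_2=\int_0^{2\pi}\frac{(F')^2}{F}.
$$

**Theorem 3 (Exact Threshold).** *Under Assumption 3, let $\epsilon^*(\mu,a)$ be the positive root of*

$$
\lambda J_0I_1\,\epsilon=I_2\,\mu+bJ_0\left(\frac{(2q-1)a}{2J_0\,\epsilon}\right)^{2q-1}. \tag{3}
$$

*Then $\omega^*(\mu,a)\sim k/(a\epsilon^*)$ as $(\mu,a)\to(0,0)$, with no restriction on $a/\mu$. In particular, $\omega^*$ has order $k/(a\mu+a^{2-1/(2q)})$.*

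The proof is in Section V, and examples are in Section VI. Throughout the proofs, $c$ and $C$ denote positive constants that are independent of the tuning parameters and may change from line to line.

## III. Practical Safety Analysis

This section proves Theorem 1. We first derive an identity for the displacement over one period and then apply it in a band near the boundary.

### A. The Reflected System

Center a period at a multiple of $2\pi$, relabeled as $0$. For $\sigma\in[0,\pi]$, put

$$
z^\pm(\sigma)=z(\pm\sigma),\qquad \theta^\pm(\sigma)=\theta(\pm\sigma),\qquad e=z^+-z^- .
$$

Since $s$ and $u$ are odd,

$$
e'=-\epsilon\,[\hat J(\theta^+)-\hat J(\theta^-)]\,u,\qquad e(0)=0,\qquad \theta^+-\theta^-=2as+e. \tag{4}
$$

The displacement over the period is $e(\pi)$. We will also use

$$
\int_0^\pi u\,s^\top d\sigma=\pi I. \tag{5}
$$

### B. Safety Enforcement in the Model-Free System

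Choose $\kappa>0$ so small that, for all small $\mu$,

$$
-\nabla h\cdot\nabla\hat J=\mu\frac{\|\nabla h\|^2}{h}-\nabla h\cdot\nabla J\ge1
$$

on the band $\mathcal N=\{\kappa\mu\le h\le4\kappa\mu\}$. On $\mathcal N$ we have $|\hat J|+\|\nabla\hat J\|\le C$ and $\|\nabla^2\hat J\|\le C/\mu$. Take $(\epsilon+a)/\mu$ small.

Consider a period on which $2\kappa\mu\le h(z)\le3\kappa\mu$. Both $z$ and $\theta$ stay in a ball of radius $C(\epsilon+a)$ about $z(0)$, and this ball lies in $\mathcal N$. Gronwall's inequality applied to (4) gives $\|e\|\le C\epsilon a$. Expanding $\hat J$ in (4) and using (5), we obtain

$$
e(\pi)=-2\pi\epsilon a\left[\nabla\hat J(z(0))+O\!\left(\frac{\epsilon+a}{\mu}\right)\right].
$$

Therefore $h(z(\pi))>h(z(-\pi))$.

For small $\mu$, we have $h>3\kappa\mu$ on $\Theta_0$. If $h(z)$ ever reached $2\kappa\mu$, there would be an interval on which it passes from $3\kappa\mu$ to $2\kappa\mu$ while staying between these values. It increases over each complete period in that interval. The remaining pieces change it by at most $C\epsilon<\kappa\mu$, a contradiction.

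Thus $h(z)>2\kappa\mu$, and $h(\theta)\ge\kappa\mu$ because $a/\mu$ is small. If $\mathcal S$ is bounded, $\theta$ stays in a compact subset of $\mathcal S$, so the solution is global. ∎

## IV. Collision Analysis

This section proves Theorem 2. We show that every period completed without a collision moves the solution toward the boundary by a definite amount.

Let $\mathcal B_\rho$ be the ball of radius $\rho$ about $p$. Because $F''(0)>0$, there are $\delta,\rho_0\in(0,1)$ such that, for $x\in\mathcal B_{\rho_0}$ and $0\le\sigma\le\delta$,

$$
J(x)\ge \tfrac12J(p),\qquad |h(x)|<1,\qquad -\nabla h(x)\cdot u(\sigma)\ge c\sigma\ge c'\|u(\sigma)\|. \tag{6}
$$

In case (ii), we also arrange that $\nabla h(x)\cdot s'(\sigma)\ge c$ there.

We will choose $\rho\le\rho_0$ and a number $\xi_0$ small, and then $\Lambda$ large. The constants $c$ and $C$ do not depend on these choices. The quantities $\epsilon$, $\mu/\epsilon$, $a/\epsilon$, and $\mu\log(1/\epsilon)$ are all small when $\Lambda$ is large.

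### A. Motion During One Period

**Lemma 1.** *There is a constant $K$ such that the following holds for small $\rho$ and large $\Lambda$, with $\sigma_1=Ka/\epsilon\le\delta$. Suppose that $z(0)\in\mathcal S\cap\mathcal B_{\rho/2}$ and that the solution does not collide by phase $2\pi$. Then it exists on $[0,2\pi]$, and:*

1. *$\|z(\tau)-z(0)\|\le C\epsilon$ on $[0,2\pi]$;*
2. *$h(\theta(\tau))\ge c\epsilon\sigma^2$ whenever $\sigma:=\min\{\tau,2\pi-\tau\}\ge\sigma_1$;*
3. *the arcs of $z$ over $[0,\sigma_1]$ and $[2\pi-\sigma_1,2\pi]$ have length at most $Ca\sigma_1\big(1+\mu\log\frac1{a\sigma_1}\big)$.*

The proof is in the Appendix.

### B. Displacement over One Period

Suppose that Lemma 1 applies on both $[-2\pi,0]$ and $[0,2\pi]$. We claim that

$$
-\nabla h(p)\cdot e(\pi)\ge c_1\max\{\|e(\pi)\|,\epsilon a\}, \tag{7}
$$

where $c_1>0$ does not depend on $\rho$.

Write $h^\pm=h(\theta^\pm)$. Equation (4) reads

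$$
e'=-\epsilon[J(\theta^+)-J(\theta^-)]u+\epsilon\mu\log(h^+/h^-)\,u. \tag{8}
$$

We have $J(\theta^+)-J(\theta^-)=2a\nabla J(p)\cdot s+O(\rho a+\|e\|)$. On $[\sigma_1,\pi]$, part 2 of Lemma 1 gives

$$
|\log(h^+/h^-)|\le \frac{C(a\sigma+\|e\|)}{\epsilon\sigma^2}.
$$

Since $\|u\|\le C\sigma$ and $\mu\le\epsilon$, on this interval

$$
\|e'+2\epsilon a(\nabla J(p)\cdot s)u\|\le C(\rho\epsilon+\mu)a+\frac\gamma\sigma\|e\|,\qquad \gamma=C\epsilon\le\tfrac12. \tag{9}
$$

Gronwall's inequality yields $\|e(\sigma)\|\le(\sigma/\sigma_1)^\gamma\|e(\sigma_1)\|+C\epsilon a\sigma$. We substitute this in (9), integrate, and use (5):

$$
\|e(\pi)-e(\sigma_1)+2\pi\epsilon a\nabla J(p)\|
\le C\Big(\rho+\frac\mu\epsilon+\epsilon+\sigma_1\Big)\epsilon a+\Big[\Big(\frac\pi{\sigma_1}\Big)^\gamma-1\Big]\|e(\sigma_1)\|. \tag{10}
$$

It remains to control $e(\sigma_1)$. Put $\xi=a/\epsilon^2$, so that $\sigma_1=K\xi\epsilon$.

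*a) The case $\xi\le\xi_0$.* For large $\Lambda$, this includes case (i). Part 3 of Lemma 1 gives

$$
\|e(\sigma_1)\|\le C\xi\big(1+\log\tfrac1\xi\big)\epsilon a .
$$

Also $(\pi/\sigma_1)^\gamma\le C\xi^{-1/2}$, because $\epsilon^{-C\epsilon}$ is bounded. By (10), we can make $e(\pi)/(\epsilon a)$ arbitrarily close to $-2\pi\nabla J(p)$. Since $\nabla J(p)\cdot\nabla h(p)>0$, this proves (7).

*b) The case $\xi>\xi_0$.* Now (ii) holds. As $\Lambda\to\infty$, we have $(\pi/\sigma_1)^\gamma\to1$ and $\mu\log\frac1{a\sigma_1}\to0$ uniformly. Part 3 of Lemma 1 therefore gives $\|\theta^+-\theta^-\|\le Ca\sigma_1$ on $[0,\sigma_1]$.

We show that $\phi=h^+-h^-$ is nonnegative on this interval. By (6), $h(z^+)\ge h(z(0))>0$. Condition (ii) then gives $h^+\ge ca\sigma$, so $\sigma\hat J(\theta^+)\le C$. Moreover,

$$
(\theta^\pm)'=\pm as'-\epsilon\hat J(\theta^\pm)u.
$$

At a zero of $\phi$, the logarithms in $\hat J(\theta^+)$ and $\hat J(\theta^-)$ are equal. At such a point,

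$$
\phi'\ge ca-C\epsilon\sigma\big(1+\hat J(\theta^+)\big)\|\theta^+-\theta^-\|\ge ca-C\epsilon a>0.
$$

Since $\phi(0)=0$, it follows that $\phi\ge0$.

By (8), $e(\sigma_1)=v+O(\epsilon a\sigma_1)$, where

$$
v=\epsilon\mu\int_0^{\sigma_1}\log(h^+/h^-)\,u\,d\sigma .
$$

The logarithm is nonnegative, so (6) gives $-\nabla h(p)\cdot v\ge c\|v\|$. By (10), $e(\pi)$ differs from $v-2\pi\epsilon a\nabla J(p)$ by an arbitrarily small multiple of $\|v\|+\epsilon a$. This proves (7) again.

### C. Collision in Finite Time

Let $\mathcal U=\mathcal B_{\rho'}$, with $\rho'$ much smaller than $\rho$, and put $Z_l=z((2l+1)\pi)$. As long as there is no collision and $z$ lies in $\mathcal B_{\rho/2}$ at the multiples of $2\pi$, summing (7) gives

$$
-\nabla h(p)\cdot(Z_l-Z_0)\ge c_1\max\{\|Z_l-Z_0\|,\ l\epsilon a\}. \tag{11}
$$

We have $h(Z_l)>0$ because $s(\pi)=0$. For small $\rho$, (11) implies

$$
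0<h(Z_l)\le h(Z_0)-\tfrac12c_1\|Z_l-Z_0\|.
$$

Thus $\|Z_l-Z_0\|\le C(\rho'+\epsilon)$. By part 1 of Lemma 1, the next value of $z$ at a multiple of $2\pi$ also lies in $\mathcal B_{\rho/2}$. So (11) holds by induction until a collision occurs.

Its left side is bounded, which forces $l\le C/(\epsilon a)$. A collision therefore occurs by time $C/(\epsilon a\omega)=C/k$. ∎

## V. Threshold Analysis

This section proves Theorem 3. We separate three effects: the loss caused by the cost, the gain caused by the barrier, and a clearance created at the closest approach.

### A. Reduction to a Scalar Balance

Put $\zeta=h(z)$, $y=h(\theta)$, and $\hat V(y)=V(y)-\mu\log y$. Equal amplitudes give $u=2s$, so

$$
\zeta'=\epsilon\hat V(y)F',\qquad y=\zeta-\tfrac a2F'. \tag{12}
$$

We work along sequences with $\mu,a,\epsilon\to0$, and with $\zeta$ bounded above by a fixed constant. On this range, $\hat V\ge(1-o(1))J_0$. For each $\rho>0$, we have $|\zeta'|\le C_\rho\epsilon$ while $\zeta\ge\rho$. Hence a positive $\zeta$ changes by $o(1)$ over any bounded phase interval.

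*A solution collides exactly when $\zeta$ reaches zero.* Indeed, if $\zeta\le0<y$, then $F'<0$ and $\zeta$ decreases. At the next zero of $F'$ we would have $y=\zeta\le0$, so a collision occurs by then.

Conversely, $y'$ is bounded when $y$ lies in a compact subset of $(0,\infty)$, so $y\to0$ at a collision. This cannot happen at a phase with $F'>0$, where $y'\to+\infty$. Thus $\zeta$ has a first zero $\tau_1$, possibly as a limit at the collision, and $F'(\tau_1)\le0$.

While $\zeta>0$, define

$$
X(\zeta)=\int_0^\zeta\frac{dt}{\hat V(t)},\qquad w=X(\zeta)-\epsilon F.
$$

By (12), $w'=G-D$, where

$$
G=\frac{\epsilon\mu F'}{\hat V(\zeta)}\log\frac\zeta y\ge0,\qquad
D=\frac{\epsilon a\,V'(\tilde y)(F')^2}{2\hat V(\zeta)}\in[0,C\epsilon a], \tag{13}
$$

and $\tilde y$ lies between $y$ and $\zeta$. We have $X(t)\le(1+o(1))t/J_0$. By Jensen's inequality,

$$
X(t)\sim t/J_0\quad\text{if }t\to0\text{ and }\mu\log(1/t)\to0. \tag{14}
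$$

The loss, gain, and clearance will be

$$
P=\frac{\epsilon a\lambda I_1}{2J_0},\qquad Q=\frac{\mu aI_2}{2J_0^2},\qquad M=\frac{ab}{2J_0}\sigma_*^{2q-1},
$$

where $\sigma_*=(2q-1)a/(2J_0\epsilon)$. Differentiation shows that

$$
M=\max_{\sigma\ge0}\Big(\frac{abq}{J_0}\sigma^{2q-1}-\epsilon b\sigma^{2q}\Big), \tag{15}
$$

with the maximum at $\sigma_*$. The expression in (15) is $aF'/(2J_0)-\epsilon F$ with $F$ replaced by its leading term.

Equation (3) says that $P=Q+M$. The ratio $(Q+M)/P$ is a positive combination of $\epsilon^{-1}$ and $\epsilon^{-2q}$. Fix $\eta\in(0,1)$. It suffices to prove, far enough along any sequence with $(\mu,a)\to0$, that no solution collides if $\epsilon\le(1-\eta)\epsilon^*$ and that some solution collides if $\epsilon=(1+\eta)\epsilon^*$.

### B. Safety Above the Threshold Rate

Let $\epsilon\le(1-\eta)\epsilon^*$, so that $P\le(1-\eta)(Q+M)$. Suppose that collisions occur along a subsequence. A flat wall satisfies Assumption 1, so Theorem 1 gives $\mu\le C\max\{a,\epsilon\}$.

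Let $\tau_1$ be the first zero of $\zeta$. Since $\zeta$ changes slowly, the solution exists on $[\tau_1-4\pi,\tau_1]$ and $\zeta=o(1)$ there. We have $w(\tau_1)\le0$, so (13) gives $w\le C\epsilon a$ on this interval. On the other hand, $y>0$ implies

$$
w>X(aF'/2)-\epsilon F\quad\text{whenever }F'>0. \tag{16}
$$

Suppose that $\epsilon/a$ is bounded along a subsequence. Then $\mu\le Ca$, and (14) and (16) give $w\ge ca$ at a fixed small positive phase. This contradicts $w\le C\epsilon a$. Hence $a/\epsilon\to0$ and $\mu\le C\epsilon$.

Shift the phase by a multiple of $2\pi$ so that $\tau_1\in(0,2\pi]$. Since $w(0)>0$, we have $|w|\le C\epsilon a$ on $[0,\tau_1]$, and hence $F(\tau_1)\le Ca$. Together with $F'(\tau_1)\le0$, this forces $\tau_1\to2\pi$.

On compact subsets of $(0,2\pi)$, (14) now gives, uniformly,

$$
\zeta\sim J_0\epsilon F,\qquad \hat V(\zeta)\to J_0,\qquad G=(1+o(1))\frac{\mu a(F')^2}{2J_0^2F}.
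$$

Since $G\ge0$ everywhere and $\sigma_*\to0$,

$$
\int_{\sigma_*}^{\tau_1}G\ge(1-o(1))Q,\qquad \int_{\sigma_*}^{\tau_1}D\le(1+o(1))P.
$$

If $a\ge\epsilon^3$, then (14)–(16) give $w(\sigma_*)\ge(1-o(1))M$. If $a<\epsilon^3$, then $M=o(P)$ and $w(\sigma_*)\ge-\epsilon F(\sigma_*)=-O(M)$. In either case,

$$
0\ge w(\tau_1)\ge(1-o(1))(Q+M)-(1+o(1))P>0,
$$

which is a contradiction.

### C. Collision Below the Threshold Rate

Let $\epsilon=(1+\eta)\epsilon^*$, so that $Q+M\le P/(1+\eta)$. Then $\mu\le C\epsilon$ and $a/\epsilon\to0$.

We claim that there is a $c>0$ such that, far enough along the sequence, every noncolliding period with $\zeta(0)\le\max_{\Theta_0}h$ satisfies

$$
w(2\pi)\le w(0)-cP. \tag{17}
$$

At multiples of $2\pi$, we have $w=X(\zeta)>0$. So (17) can be iterated, and it forces every solution with $\hat\theta(0)\in\Theta_0$ to collide.

Suppose that the claim fails. Along a subsequence, there are noncolliding periods with $w(2\pi)-w(0)\ge-o(P)$ and $\zeta(0)\to\zeta_0$. If $\zeta_0>0$, then $G=O(\mu\epsilon a)$ and $\int_0^{2\pi}D\ge c\epsilon a$, a contradiction. Thus $\zeta=o(1)$ throughout the period.

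Fix a small $\delta>0$. On $[\delta,2\pi-\delta]$, we have $X(\zeta)\ge\epsilon F-C\epsilon a$. Hence $\zeta\ge(1-o(1))J_0\epsilon F$ and $\hat V(\zeta)\to J_0$ there. By (13),

$$
\int_\delta^{2\pi-\delta}(G-D)\le Q-P+C\delta P+o(P). \tag{18}
$$

On the two end intervals, integrating (12) from $0$ or from $2\pi$ gives $\zeta\ge c\epsilon F$.

Fix $\beta\in(0,\frac12)$, and call a phase *grazing* if $y\le\beta\zeta$. At every other phase, $|\log(\zeta/y)|\le a|F'|/(2\beta\zeta)$. Since $(F')^2/F$ is bounded, the nongrazing phases in the end intervals contribute at most $C\delta P/\beta$ to $\int G$.

At a grazing phase,

$$
c\epsilon F\le\zeta\le\frac{aF'}{2(1-\beta)}.
$$

Such a phase must lie in $(0,Ca/\epsilon]$. By (15), with $a$ replaced by $a/(1-\beta)$, it satisfies

$$
w\le(1+o(1))(1-\beta)^{-2q}M.
$$

Choose $\beta$ and then $\delta$ small in terms of $\eta$. If there is a grazing phase, integrating from the last one and using (18) gives

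$$
w(2\pi)\le(1-\beta)^{-2q}M+Q-P+C\delta P/\beta+o(P)<0,
$$

which is impossible. If there is none, then

$$
w(2\pi)-w(0)\le Q-P+C\delta P/\beta+o(P)\le-cP,
$$

contrary to the choice of the subsequence. This proves (17) and Theorem 3. ∎

## VI. Examples

### A. 1D Case

Take $n=1$ and $\nabla h=-1$. Then $F=2(1-\cos\tau)$, $q=b=1$, and $I_1=I_2=4\pi$. Theorem 3 becomes

$$
\omega^*(\mu,a)\sim\frac{2k\lambda J_0}{a\left(\mu+\sqrt{\mu^2+a\lambda J_0/(2\pi)}\right)}.
$$

For $a\ll\mu^2$, this is asymptotic to $k\lambda J_0/(a\mu)$. For $a\gg\mu^2$, it is asymptotic to $k\sqrt{8\pi\lambda J_0}\,a^{-3/2}$. Adding a positive constant to the cost raises the threshold, although it leaves the average system unchanged.

The benchmark $J=\theta^2$, $h=-\theta-1$ in [1, Sec. V-A] has $J_0=1$ and $\lambda=2$. As $(\mu,a)\to(0,0)$, its threshold is

$$
\omega^*\sim\frac{4k}{a\big(\mu+\sqrt{\mu^2+a/\pi}\big)}.
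$$

### B. Multivariable Cases

*1) A spherical obstacle.* For a unit vector $p$, let

$$
h=\|\theta\|^2-1,\qquad J=\tfrac12\|\theta+2p\|^2.
$$

These functions satisfy both assumptions of [1], including safety of the unconstrained minimizer. Also $J(p)=9/2$ and $\nabla J(p)\cdot\nabla h(p)=6$. If all components of $p$ are negative, Assumption 2 holds for every dither. Thus $k/(a\mu)$ is the optimal order for $a\le\mu^2$, whatever relative rates and amplitudes are used.

*2) Optimality on the whole range.* For $n\ge2$, use the same $h$ and $J$ with $\omega_i'=2i-1$, $r_1=1$, $r_2=3$, and $p=(-2,1,0,\dots,0)/\sqrt5$. Up to a common positive factor,

$$
F'=2\sin\tau+\tfrac83\sin^3\tau,\qquad \nabla h(p)\cdot s'(0)=7.
$$

Assumption 2 and condition (ii) hold, so Theorem 1 is sharp for all $a\le c\mu$. Every safe threshold in this range is at least of order $k/\mu^2$.

*3) Intermediate exponents.* Let $\omega_i'=2i-1$ and $r_i=1$. For each $q\le n$, the function $\sin^{2q-1}\tau$ is a linear combination of the components of $u$. We can therefore orient a flat wall so that $F'=\sin^{2q-1}\tau$. Theorem 3 then gives a threshold of order $k/(a\mu+a^{2-1/(2q)})$. One dither thus produces all the exponents $\frac32,\frac74,\dots,2-\frac1{2n}$, depending on the orientation of the wall.

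## VII. Conclusion

For small $\mu$ and $a\le c\mu$, the dither rate in the safety theorem of [1] can be taken to be of order $k/(a\mu)$. No smaller order works for all problems and dithers covered by that theorem. For flat walls satisfying Assumption 3, the exact threshold is given by the balance (3).

The lower bound uses a boundary point with positive cost and one closest approach per period. We have not determined the threshold for other boundary points, the exact constant for curved boundaries, or the effect of a washout filter.

## Appendix: Proof of Lemma 1

We argue for as long as $z$ and $\theta$ remain in $\mathcal B_\rho$. The bound in part 1 then shows that they cannot leave it during the period. Write $\sigma=\min\{\tau,2\pi-\tau\}$. We have $|h(\theta)-h(z)|\le C_1a\sigma$.

By (1) and (6), $h(z)$ increases on $[0,\delta]$ and decreases on $[2\pi-\delta,2\pi]$. On both intervals,

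$$
|(h\circ z)'|\ge c\max\{\|z'\|,\epsilon\sigma\}. \tag{19}
$$

Let $0<\sigma_0\le\delta$ and $2C_1a\sigma_0\le\ell\le1$. Consider the part of either interval on which $\sigma\le\sigma_0$.

Where $h(z)\le\ell$, we also have $h(z)>-\ell/2$, since $h(\theta)>0$. Monotonicity and (19) bound the length of that portion of the path by $C\ell$. Elsewhere $h(\theta)\ge\ell/2$, so $\|z'\|\le C\epsilon\sigma(1+\mu\log(2/\ell))$. The total length is therefore at most

$$
C\ell+C\epsilon\sigma_0^2\big(1+\mu\log(2/\ell)\big). \tag{20}
$$

The choice $\sigma_0=\delta$, $\ell=\epsilon$ bounds the length over each end interval by $C\epsilon$. The choice $\sigma_0=\sigma_1$, $\ell=2C_1a\sigma_1$ gives part 3.

On $[0,\delta]$, we have $\hat J\ge J$ and $-\nabla h(z)\cdot u\ge0$. Hence

$$
h(z(\delta))\ge\epsilon\big(J(p)F(\delta)-C\rho\big).
$$

On $[\delta,2\pi-\delta]$, for as long as $h(\theta)\ge\epsilon^2$, we have $\|z'\|\le C\epsilon$ and

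$$
(h\circ z)'\ge\epsilon\big(J(p)F'-C\rho-C\mu\log\tfrac1\epsilon\big).
$$

Since $F$ has a positive minimum on this interval, integration gives

$$
h(\theta)\ge\epsilon\big(J(p)F-C\rho-C\mu\log\tfrac1\epsilon-Ca/\epsilon\big)\ge c\epsilon>\epsilon^2 .
$$

This bound holds at $\tau=\delta$ and persists by continuity. It proves part 2 on the middle interval and, together with (20), proves part 1. The solution is bounded and does not collide, so it exists up to phase $2\pi$.

Finally, $h(z)=h(\theta)>0$ at phases $0$ and $2\pi$. Integrating (19) from these phases gives $h(\theta)\ge c\epsilon\sigma^2-C_1a\sigma$ for $\sigma\le\delta$. Taking $K=2C_1/c$ completes part 2. ∎
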